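# Bessel statistics and critical dimension four for Wishart matrices with randomly placed lattice columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complex Gaussian Wishart matrices on a $d$-dimensional torus of side $\ell$, with $W$ components per site and a fixed difference between the numbers of rows and columns. Each column is supported on one lattice edge, chosen independently and uniformly. The averaged characteristic polynomial is the usual Laguerre polynomial for all $d,\ell,W$, so it always displays the Bessel oscillations of the hard edge. We ask when the eigenvalues do the same. Suppose that $W\to\infty$, that $W\ge A\log\ell$ for a large enough constant $A$, and that $\ell^{4-d}=O(W)$. We prove that the smallest eigenvalues, in the usual scaling and multiplied by an explicit factor $\Theta$, converge to the Bessel point process. For $d\ge5$ the factor tends to one. For $d\le 4$ it tends to one exactly when $W\gg\log\ell$ ($d=4$) or $W\gg\ell^{4-d}$ ($d\le3$), and we compute the crossover. For $d\ge4$ the logarithmic bandwidth is optimal up to the constant. The proof rests on an exact formula, valid at any size, for the law of a zero mode.

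## I. Introduction

Blaizot, Nowak and Warchoł [1] derived a closed equation for the averaged characteristic polynomial of a diffusing Wishart matrix, and obtained the Bessel function of the hard edge as the profile of a shock at the origin. Their work leaves two questions open. The first, which they point out, is that the exact equation describes the polynomial and not the eigenvalues. The second comes from their motivation, the Dirac operator. That operator is local in a space of finite dimension, whereas the Wishart matrix has no geometry.

Without geometry, the Bessel statistics of the Gaussian ensemble [2,3] are known to be universal. This covers invariant ensembles [4], independent identically distributed entries [5], and sparse mean-field matrices [6]. The corresponding statement for Dirac operators [7] is supported by simulations and by sigma model calculations [8,9]. For Hermitian band matrices, bulk universality has been proved when the bandwidth exceeds a power of the system size, and in $d\ge2$ this power may be arbitrarily small [10]. Estimates uniform in the volume are known for a simplified supersymmetric model [11]. We know of no earlier proof of Bessel statistics for a Gaussian band matrix on a Euclidean lattice at logarithmic bandwidth.

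Here we treat both questions in a lattice Wishart ensemble whose columns are placed independently. The measure carries no determinant weight. For $d\ge5$, and up to volumes exponential in the bandwidth, the small eigenvalues have Bessel statistics on the scale predicted by the averaged polynomial. For $d\le4$, fluctuations of the density of columns eventually change that scale, although the averaged polynomial does not change at all.

Section II defines the ensemble and states the results. In Sec. III we find the exact law of a vector orthogonal to the columns. This uses the Kac–Rice density and the momentum map, as in the theory of random sparse polynomial systems [12,13]. On the lattice, the formula says that the logarithm of the intensity solves a nonlinear Poisson equation with an explicit random source. We solve this equation in Sec. IV by combining concentration with Green function bounds, a method familiar from homogenization [14]. In Sec. V we pass from zero modes to eigenvalues by the sampling argument of Tao and Vu [5]. The Green function bounds are derived in the Appendix.

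## II. Wishart matrices on a lattice

Fix integers $d\ge1$ and $\nu\ge0$. The torus $(\mathbb Z/\ell\mathbb Z)^d$, $\ell\ge3$, has $V=\ell^d$ sites and $dV$ edges. Put $M=WV$ and $N=M-\nu$. A vector $\psi\in\mathbb C^M$ consists of blocks $\psi_y\in\mathbb C^W$, one for each site.

Let $K$ be the $M\times N$ matrix with independent columns $\xi_1,\dots,\xi_N$, drawn as follows. Choose an edge $e_i$ uniformly. On the two blocks at its endpoints, the entries of $\xi_i$ are independent centered complex Gaussians of variance $V/2$. All other entries vanish. The normalization gives $\mathbb E\,\xi_i\xi_i^\dagger=1$.

We write $\lambda_1\le\dots\le\lambda_N$ for the eigenvalues of $L=K^\dagger K$. If the nonzero entries diffuse from zero, as in [1], the matrix at time $\tau$ has the law of $\tau L$, so we set $\tau=1$.

For a finite measure $\rho$ on $\mathbb C^m$ with finite second moments, expanding the determinants gives
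$$\int|\det(c_1,\dots,c_m)|^2\prod_i\rho(dc_i)=m!\,\det\int cc^\dagger\rho(dc).\tag{1}$$
Together with the Cauchy–Binet formula, this yields
$$\mathbb E\det(z-L)=\sum_k(-1)^k\binom Nk\frac{M!}{(M-k)!}z^{N-k}=(-1)^NN!\,L_N^\nu(z).\tag{2}$$
This is the Laguerre polynomial of [1], whatever the geometry. At $z=s/M$ its normalized limit is proportional to $s^{-\nu/2}J_\nu(2\sqrt s)$.

For the ordinary complex Wishart ensemble, the points $M\lambda_j$ converge in law to the Bessel process $0<\zeta_1<\zeta_2<\cdots$ [3]. This is the determinantal process with kernel
$$\int_0^1J_\nu(2\sqrt{st})\,J_\nu(2\sqrt{s't})\,dt.$$

To state the lattice result, let $r_y$ be the number of columns whose edge contains $y$, divided by $2W$. Let $\Delta$ be the graph Laplacian. Let $B$ equal $(-\Delta)^{-1}$ on functions of mean zero, and zero on constants. With a bar denoting the average over sites, define
$$h=-4d\,Br,\qquad a_y=\frac{e^{h_y}}{\overline{e^{h}}},\qquad\Theta=\overline{e^{h}}\;\overline{e^{-h}}\ge1.\tag{3}$$
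These quantities depend only on the edges $e_i$.

**Theorem 1.** *There is a constant $A=A(d,\nu)$ with the following property. Consider any sequence of pairs $(\ell,W)$ such that*
$$W\to\infty,\qquad W\ge A\log\ell,\qquad \ell^{4-d}=O(W).\tag{H}$$
*Then for each fixed $j$:*

*(i) The vector $M\Theta\,(\lambda_1,\dots,\lambda_j)$ converges in law to $(\zeta_1,\dots,\zeta_j)$. Its conditional law given the edges converges in probability to the same limit.*

*(ii) A unit eigenvector $\chi$ of $KK^\dagger$ with eigenvalue $\lambda_j$ satisfies $\sum_y\big||\chi_y|^2-a_y/V\big|\to0$ in probability.*

Given the edges, $K$ is a band matrix with independent Gaussian entries. Part (i) applies to such matrices for a set of placements of the columns whose probability tends to one.

The size of $\Theta$ is governed by the ratio $g/W$, where
$$g=\ell^{4-d}\ \ (d\le3),\qquad g=\log\ell\ \ (d=4),\qquad g=1\ \ (d\ge5).$$
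Under (H) this ratio is bounded.

**Theorem 2.** *Assume (H), and suppose that $g/W\to b$.*

*(i) If $b=0$, which is automatic for $d\ge5$, then $\Theta\to1$ and $\overline{|a-1|}\to0$ in probability.*

*(ii) If $d=4$, then $\Theta\to\exp(32b/\pi^2)$ in probability.*

*(iii) If $d\le3$ and $b>0$, then $\Theta$ converges in law to $\int e^{H}\int e^{-H}$. The integrals are over the unit torus, and $H=4d\sqrt b\,(-\Delta)^{-1}\eta$, where $\eta$ is white noise with its constant mode removed.*

*Consequently, under (H), $M\lambda_1$ converges in law to $\zeta_1$ if and only if $g/W\to0$.*

The logarithm in (H) is necessary. Suppose that $W\to\infty$ and $W\le c\log\ell$ with $c<d/2$. A given site meets no column with probability $(1-2/V)^N=e^{-(2+o(1))W}$. These events are negatively correlated for nonadjacent sites, and there are at least $V/(2d+1)$ pairwise nonadjacent sites. By Chebyshev's inequality, some site meets no column with probability tending to one. Then $K$ has rank at most $M-W<N$, so $\lambda_1=0$.

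## III. Exact law of a zero mode

This section needs neither a lattice nor a limit. Take finitely many nonzero variance profiles $S_x\in[0,\infty)^M$, with probabilities $\pi_x>0$. Assume that they are connected: a function on $\{1,\dots,M\}$ that is constant on the support of each profile is constant.

Draw $M-1$ independent columns. Each column first chooses a type $x$, and then has independent centered complex Gaussian entries of variances $S_{xj}$. Let $\mathcal A$ be the event that the columns are linearly independent and that their normal vector $\psi$ has no zero coordinate. Define
$$Q_x(\psi)=\sum_jS_{xj}|\psi_j|^2,\qquad\mu_j(\psi)=\sum_x\pi_x\frac{S_{xj}|\psi_j|^2}{Q_x(\psi)}.\tag{4}$$

**Theorem 3.** *The map $\mu$ is a diffeomorphism from the positive intensities $(|\psi_j|^2)_j$, taken up to a common factor, onto an open subset $\Omega$ of the probability simplex. For every Borel set $E$,*
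$$\mathbb P\big(\mathcal A,\ \mu(\psi)\in E\big)=|E\cap\Omega|,\tag{5}$$
*where $|\cdot|$ is the uniform probability measure on the simplex.*

*Proof.* Normalize $\psi_M=1$, put $t_j=\log|\psi_j|^2$, and let $U=\sum_x\pi_x\log Q_x$. Then $\mu_j=\partial U/\partial t_j$.

The Hessian of $U$ in a direction $v$ is the $\pi$-average of the variance of $v$ under the weights $S_{xj}|\psi_j|^2/Q_x$. By connectedness it is positive definite in $t_1,\dots,t_{M-1}$. This proves the first assertion.

The event $\mathcal A$ says that the equations $\xi_i^\dagger\psi=0$ have a regular solution in $(\mathbb C\setminus\{0\})^{M-1}$. There is at most one such solution. For fixed types, the Gaussian vector $(\xi_i^\dagger\psi)_i$ is nondegenerate at every point of this domain. The Kac–Rice formula for regular zeros [15] therefore applies. It gives the density of the solution as the density of that Gaussian vector at zero, times the conditional mean of $|\det(\bar\xi_{ij})_{i,j<M}|^2$.

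For a column of type $x$, the density of $\xi^\dagger\psi$ at zero is $1/(\pi Q_x)$, and
$$\frac{\mathbb E[\bar\xi_j\xi_l\mid\xi^\dagger\psi=0]}{\pi Q_x}
=\frac1\pi\left(\frac{S_{xj}\delta_{jl}}{Q_x}-\frac{S_{xj}S_{xl}\bar\psi_j\psi_l}{Q_x^2}\right)
=\frac1\pi\,\partial_j\bar\partial_l\log Q_x .$$
Now sum over the types. They are independent and identically distributed, so every column is integrated against the same finite measure. By Eq. (1), the law of $\psi$ on $\mathcal A$ is
$$\frac{(M-1)!}{\pi^{M-1}}\det(\partial_j\bar\partial_lU)\prod_{j<M}d^2\psi_j
=(M-1)!\,\det\Big(\frac{\partial^2U}{\partial t_j\partial t_l}\Big)\prod_{j<M}\frac{dt_j\,d\theta_j}{2\pi},$$
where $\theta_j=\arg\psi_j$. The last determinant is the Jacobian of $t\mapsto\mu$. Integrating over the phases gives (5). ∎

Thus the identity (1), which hides the geometry from the averaged polynomial, also gives the law of the zero mode. The geometry is contained in the inverse of the map $\mu$.

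## IV. Zero modes in the large $W$ limit

From now on we assume (H), put $D=2\nu+9$, and take $W$ large. Constants may depend on the bound for $g/W$, but $A$ will depend only on $d$ and $D$.

For conductances $c_e\in[\frac12,1]$, define $B_c$ like $B$, using the weighted Laplacian. We show in the Appendix that there is an $\alpha=\alpha(d)\in(0,\frac12)$ such that, for neighbors $y,y'$,
$$\|B_c\delta_y\|_2^2\le Cg,\qquad\|B_c(\delta_y-\delta_{y'})\|_2^2\le Cg_1.\tag{6}$$
Here $C=C(d)$, and $g_1=1$ for $d\ge4$, while $g_1=\ell^{4-d-2\alpha}$ for $d\le3$. In particular $g_1/W\to0$.

By (6), $h_y$ is a sum of independent centered terms of size $O(\sqrt g/W)$, with total variance $O(g/W)$. Hence, for every real $p$,
$$\mathbb E e^{ph_y}\le C_p,\q\mathbb E(h_y-h_{y'})^2\le Cg_1/W.\tag{7}$$
Removing a fixed number of columns changes $h$ by $o(1)$, uniformly in the site.

It is convenient to work first in an *auxiliary ensemble* with $M-1$ independent columns. With probability $1/M$ a column is *global*, meaning a standard Gaussian vector in $\mathbb C^M$. Otherwise it is a lattice column as in Sec. II. The fields $r,h,a$ are computed from the lattice columns, and (7) still holds. On $\mathcal A$, let $w_y=|\psi_y|^2$ for the unit normal $\psi$.

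**Proposition 4.** *In the auxiliary ensemble, $\mathbb P(\mathcal A^c)\le M^{-D}$. For every site $y$ and $0<t\le1$,*
$$\mathbb P\big(\mathcal A,\ Vw_y\notin[t,1/t]\big)\le Ct^D+M^{-D}.\tag{8}$$
*Moreover, $\overline{|Vw-a|}\to0$ in probability.*

The next two subsections prove this proposition.

### A. The nonlinear Poisson equation

The sum of $\mu_j$ over the block at $y$ is
$$\gamma_y=\Big(1-\frac1M\Big)\frac1{dV}\sum_{y'\sim y}\frac{w_y}{w_y+w_{y'}}+\frac{w_y}{M}.\tag{9}$$
Within that block, $\mu_j=\gamma_y|\psi_j|^2/w_y$. Thus $\gamma$ determines $w$, and membership in $\Omega$ depends only on the block sums.

The block sums of a uniform point of the simplex have the Dirichlet law with all parameters equal to $W$. On $\mathcal A^c$, draw $\gamma$ from this law conditioned on the complement of $\Omega$. By Theorem 3, $\gamma$ is then exactly Dirichlet, and $\mathcal A$ is the event that (9) has a positive solution $w$. After enlarging the probability space, we can write
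$$\gamma_y=|Z_y|^2/|Z|^2,$$
with $Z$ a standard Gaussian vector in $\mathbb C^M$.

In terms of $\varphi=\log w$ and $u=V\gamma-1$, Eq. (9) reads
$$\sum_{y'\sim y}2\tanh\frac{\varphi_y-\varphi_{y'}}2=4d\,u'_y,\qquad u'=\frac{Mu-(Vw-1)}{M-1}.\tag{10}$$

We first solve a uniformly elliptic version. Let $F(s)=2\tanh(s/2)$ for $|s|\le1$, and continue $F$ linearly to a $C^1$ function. Then $\frac12\le F'\le1$. For $f$ of mean zero, let $\Phi(f)$ be the unique solution of mean zero of
$$\sum_{y'\sim y}F(\Phi_y-\Phi_{y'})=4d\,f_y.$$
It exists because this is the equation for the minimum of a uniformly convex function. The derivative of the map $\Phi$ is $4dB_c$, with $c_e=F'(\nabla_e\Phi)$. By (6), $\Phi_y$ and $\nabla_e\Phi$ are Lipschitz in $f$ for the Euclidean norm, with constants $C\sqrt g$ and $C\sqrt{g_1}$.

Let $q_y$ be $|Z_y|^2/W$ truncated to $[\frac12,2]$, and put $\tilde u=q/\bar q-1$. The map $Z\mapsto\tilde u$ is $C/\sqrt W$-Lipschitz, and $|\tilde u_y|\le3$. Also $\tilde u=u$ outside an event of probability at most $2Ve^{-cW}$.

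Write $\Phi=\Phi(\tilde u)$. Translation invariance gives $\mathbb E\Phi_y=0$, and Gaussian concentration [16] gives
$$\mathbb Ee^{p\Phi_y}\le e^{Cp^2g/W},\qquad\mathbb Ee^{p\nabla_e\Phi}\le e^{Cp^2g_1/W}.\tag{11}$$
Let $\mathcal G$ be the event that $\tilde u=u$ and $\max_e|\nabla_e\Phi|\le\frac12$. Then
$$\mathbb P(\mathcal G^c)\le CVe^{-cW/g_1}\le M^{-D}.$$
For $d\ge4$, the last inequality fixes the choice of $A$. For $d\le3$, it holds because $W/g_1$ grows at least like a power of $W$, while $\log M=O(\log W)$.

On $\mathcal G$, let $w$ be any probability vector and define $u'$ as in (10). Then $\|u'-u\|_2\le C/W$, so
$$\max_e|\nabla_e\Phi(u')|\le1,\qquad\|\Phi(u')-\Phi\|_\infty\le C\sqrt g/W.$$
By Brouwer's theorem, the map $w\mapsto e^{\Phi(u')}/\sum_ye^{\Phi_y(u')}$ has a fixed point. At this point the modification of $F$ plays no role, so it solves (10). Therefore $\mathcal G\subset\mathcal A$, and uniqueness gives
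$$Vw_y=(1+o(1))\,e^{\Phi_y}\big/\,\overline{e^{\Phi}}\quad\text{on }\mathcal G,\ \text{uniformly in }y.\tag{12}$$
Since $\overline{e^\Phi}\ge1$, Eq. (11) bounds all positive and negative moments of the right side. This proves (8).

Next we linearize. Thomson's principle, with the trial flow $\nabla Bf$, gives $B_c\le B\nabla^*c^{-1}\nabla B$. As $\frac12\le c\le1$, it follows that
$$0\le B_c-B\le B\nabla^*(c^{-1}-1)\nabla B\le B.$$
The diagonal entries of $\nabla B^3\nabla^*$ are equal by symmetry, and their sum is $\operatorname{Tr}B^2\le CVg$. Hence
$$\operatorname{Tr}(B_c-B)^2\le\operatorname{Tr}\big[(B_c-B)B\big]\le Cg\sum_e(c_e^{-1}-1)\le Cg\sum_e(\nabla_e\Phi)^2.$$
Apply the Gaussian Poincaré inequality to each coordinate of the centered vector $\Phi-4dB\tilde u$, and use (11). This yields
$$\mathbb E\,\overline{(\Phi-4dB\tilde u)^2}\le\frac{C}{WV}\,\mathbb E\operatorname{Tr}(B_c-B)^2\le C\,\frac gW\,\frac{g_1}W\longrightarrow0.\tag{13}$$

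### B. Identification of the source

We now show that, at long wavelengths, $u$ is minus the density of columns. This follows by varying the probabilities $\pi_x$ in Theorem 3.

Let $v$ be a real Fourier mode, with $-\Delta v=\omega v$, $\omega>0$, $\overline{v^2}=1$ and $|v|\le\sqrt2$. Put $f_e=(v_y+v_{y'})/2$ for $e=\{y,y'\}$, and $f=0$ for the global type. Let $X$ be the sum of $f$ over the types of all columns. Then
$$\mathbb EX^2=(M-1)\sigma^2,\qquad\sigma^2:=\sum_e\pi_ef_e^2=\Big(1-\frac1M\Big)\Big(1-\frac\omega{4d}\Big).$$

For $|s|\le1/M$, replace $\pi_e$ by $\pi_e(1+sf_e)$. Write $\gamma^s$ for the corresponding block sums of (4), and set
$$m(s)=\mathbb E_s[v\cdot\gamma^s;\mathcal A].$$
The likelihood ratio is $\prod_i(1+sf_{e_i})$, which is bounded, and $\gamma^s$ is affine in $s$. Thus $|m''(s)|\le CM^2$.

The Dirichlet mean of $v\cdot\gamma$ is zero. Theorem 3, applied to the modified probabilities, therefore gives
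$$|m(s)|\le\sqrt2\,\mathbb P_s(\mathcal A^c)\le CM^{-D}.$$
Taylor's formula at $s=M^{-1-D/2}$ shows that $m'(0)=O(M^{1-D/2})$.

On the other hand, direct differentiation gives
$$m'(0)=\mathbb E[X\,v\cdot\gamma;\mathcal A]+\sum_{e=\{y,y'\}}\pi_ef_e\,\mathbb E\Big[\frac{v_yw_y+v_{y'}w_{y'}}{w_y+w_{y'}};\mathcal A\Big].$$
The reflection exchanging $y$ and $y'$ shows that the last expectation equals $f_e\,\mathbb P(\mathcal A)$. Consequently $\mathbb E[X\,v\cdot\gamma]=-\sigma^2+O(1/M)$.

The Dirichlet variance of $v\cdot\gamma$ is $1/(M+1)$. Since $W\,v\cdot(r+u)=X+M\,v\cdot\gamma$, we obtain
$$W^2\,\mathbb E\big(v\cdot(r+u)\big)^2=(M-1)\sigma^2-2M\sigma^2+\frac{M^2}{M+1}+O(1)\le\frac{M\omega}{4d}+C.$$
Sum over the modes, using $V^{-1}\sum\omega^{-2}\le Cg$ and its consequence $V^{-1}\sum\omega^{-1}\le C\sqrt g$. The result is
$$\mathbb E\,\overline{(4dBu-h)^2}\le C\Big(\frac{\sqrt g}W+\frac g{W^2}\Big)\longrightarrow0.\tag{14}$$

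By (13) and (14), $\overline{(\Phi-h)^2}\to0$ in probability. The Cauchy–Schwarz inequality, with (7) and (11), then gives $\overline{|e^\Phi-e^h|}\to0$. Together with (12), this completes the proof of Proposition 4. ∎

### C. Several zero modes

Let $U$ be the orthogonal complement of $M-k$ lattice columns, with $k\ge1$ fixed. Define Hermitian operators $G_y$ on $U$ by
$$\psi^\dagger G_y\psi=V|\psi_y|^2.$$
The projection onto $U$ of a further column, placed on the edge $\{y,y'\}$, is Gaussian with covariance $(G_y+G_{y'})/2$.

**Proposition 5.** *We have $\mathbb P(\dim U\ne k)\le C_kM^{-D}$, and*
$$\frac1V\sum_y\|G_y-a_y\|\to0\quad\text{in probability}.\tag{15}$$
*For $k\le\nu+3$ and $1/M\le t\le1$, uniformly in $y$,*
$$\mathbb P\big(\operatorname{spec}G_y\not\subset[t,1/t]\big)\le Ct^5.\tag{16}$$

*Proof.* Condition the auxiliary ensemble on having exactly $k-1$ global columns. The probability of this event tends to $e^{-1}/(k-1)!$, so Proposition 4 remains valid up to a constant factor. The event $\mathcal A$ forces $\dim U=k$. Given such a $U$, the vector $\psi$ is uniform on its unit sphere, up to a phase.

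The map $T\mapsto\mathbb E|\psi^\dagger T\psi|$ is a norm on the Hermitian $k\times k$ matrices. The left side of (15) is therefore at most
$$C_k\,\mathbb E\big[\,\overline{|Vw-a|}\ \big|\ \text{lattice columns}\big].$$
The variable inside is bounded by $2$ and tends to zero in probability. This proves (15).

If $\|G_y\|>1/t$, then $\psi^\dagger G_y\psi\ge1/(2t)$ with conditional probability at least $c_k$. If $\|G_y\|\le1/t$ and $G_y$ has an eigenvalue below $t$, then $\psi^\dagger G_y\psi\le2t$ on a spherical cap of measure $t^{2(k-1)}$. By (8), the probability in (16) is at most
$$Ct^{-2(k-1)}\big(t^D+M^{-D}\big)\le Ct^5.\qquad∎$$

## V. The spectrum at the hard edge

### A. The dual vectors

By Proposition 5, the $N$ columns of $K$ are linearly independent with probability tending to one. On that event, let $b_1,\dots,b_N$ be the columns of $KL^{-1}$, and put
$$R=\frac1N\sum_{i=1}^Nb_ib_i^\dagger,\qquad R_k=\frac1k\sum_{i=1}^kb_ib_i^\dagger.$$
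The operator $NR$ is the pseudoinverse of $KK^\dagger$. Thus the nonzero eigenvalues of $R$ are $1/(N\lambda_j)$.

Take a set $I$ of indices. Let $U$ be the orthogonal complement of the columns outside $I$, and let $\eta_i$, for $i\in I$, be the projection of $\xi_i$ onto $U$. Since $\xi_l^\dagger b_i=\delta_{li}$ and each $b_i$ lies in the range of $K$, the vectors $(b_i)_{i\in I}$ form the basis dual to $(\eta_i)_{i\in I}$ in their span.

**Lemma 6.** *The random variables $N^{-1}\sum_i|b_i|^4$ are tight.*

*Proof.* With $I=\{1\}$ we have $|b_1|=1/|\eta_1|$, which is tight by (16). The same holds for $b_2$.

For $i\ge3$ take $I=\{1,2,i\}$. The expansion $\eta_i=\sum_{l\in I}(\eta_l^\dagger\eta_i)\,b_l$ gives
$$|b_i|\le(1+|b_1|+|b_2|)\,Y_i,\qquad Y_i=\frac{1+|\eta_1|+|\eta_2|}{|\eta_i|}.$$
Let $\mathcal E_i$ be the event that $\dim U=\nu+3$ and that the covariance of $\eta_i$ is at least $1/M$. By (16), $\mathbb P(\mathcal E_i^c)\le CM^{-5}$. All the $\mathcal E_i$ therefore hold with probability tending to one.

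Given $U$ and the three edges, the projections are independent Gaussians. A standard Gaussian vector $z$ of complex dimension at least three satisfies $\mathbb E|z|^{-4}<\infty$. Moreover, (16) and $\|G_y\|\le M$ bound the fourth moments of the norms of the three covariances. On $\mathcal E_i$, (16) also bounds the fourth moment of the norm of the inverse covariance of $\eta_i$. The Cauchy–Schwarz inequality gives $\mathbb E[Y_i^4;\mathcal E_i]\le C$, and Markov's inequality finishes the proof. ∎

The same proof applies to the ordinary Wishart ensemble, where every covariance is the identity.

Given the unordered set of columns, $R_k$ is the mean of a sample of size $k$, drawn without replacement from the operators $b_ib_i^\dagger$. Its conditional mean square distance from $R$, in the Hilbert–Schmidt norm, is at most $(kN)^{-1}\sum_i|b_i|^4$. By Lemma 6, for every $\varepsilon>0$,
$$\lim_{k\to\infty}\limsup_{W\to\infty}\mathbb P\big(\|R-R_k\|>\varepsilon\big)=0.\tag{17}$$

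### B. Proof of Theorem 1

Fix $k$ and take $I=\{1,\dots,k\}$. Then $\dim U=k+\nu$ with probability tending to one. We may compute $a$ and $\Theta$ from the other columns, as this changes them by factors $1+o(1)$.

Choose an orthonormal basis of $U$ and write $\eta_i=C_i^{1/2}z_i$, where $C_i$ is the conditional covariance of $\eta_i$. The $z_i$ can be taken to be independent standard Gaussian vectors in $\mathbb C^{k+\nu}$. They are independent of the other columns and of all $N$ edges.

Let $y_i$ be a randomly chosen endpoint of $e_i$. Equations (15) and (7) give $C_i-a_{y_i}\to0$ in probability, and show that $a_{y_i}^{\pm1}$ are tight. Write $(z_i^*)$ for the basis dual to $(z_i)$. By continuity of the dual basis,
$$R_k=\frac1k\sum_{i=1}^ka_{y_i}^{-1}\,z_i^*z_i^{*\dagger}+o(1)\quad\text{in probability}.\tag{18}$$

Given the other columns and the $z_i$, the coefficients $a_{y_i}^{-1}$ are independent, with mean $\overline{a^{-1}}=\Theta$. Put
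$$R_k^0=\frac1k\sum_{i=1}^kz_i^*z_i^{*\dagger}.$$
The conditional mean square Hilbert–Schmidt distance between the sum in (18) and $\Theta R_k^0$ is at most
$$\frac{\overline{a^{-2}}}{k}\cdot\frac1k\sum_{i=1}^k|z_i^*|^4.$$
Here $\overline{a^{-2}}$ is tight by (7). The last factor is tight in $k$, by Lemma 6 for the ordinary ensemble. Combining this with (17), we obtain
$$\lim_{k\to\infty}\limsup_{W\to\infty}\mathbb P\big(\|R-\Theta R_k^0\|>\varepsilon\big)=0.\tag{19}$$

The nonzero eigenvalues of $R_k^0$ are $1/(k\lambda_j^{(k)})$, where the $\lambda_j^{(k)}$ belong to an ordinary Wishart matrix built from a $(k+\nu)\times k$ Gaussian array. This array is independent of the edges, and $(k\lambda_j^{(k)})_j$ converges in law to $(\zeta_j)_j$ as $k\to\infty$. Since $\Theta\ge1$ and $N/M\to1$, Weyl's inequality and (19) prove part (i), including its conditional form.

For part (ii), note that $\chi=N\lambda_jR\chi$, while $R_k\chi\in U$. The distance from $\chi$ to $U$ is thus at most $N\lambda_j\|R-R_k\|$. The factor $N\lambda_j$ is tight by part (i), so (17) makes this distance small. For every unit vector $\psi\in U$,
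$$\sum_y\big||\psi_y|^2-a_y/V\big|\le\frac1V\sum_y\|G_y-a_y\|.$$
The right side tends to zero by (15). The left side is a $2$-Lipschitz function on the unit sphere, which proves (ii). ∎

### C. Proof of Theorem 2

If $b=0$, then $\mathbb Eh_y^2\to0$, and (7) proves part (i).

In general, the coefficients of $h$ in a real orthonormal Fourier basis are uncorrelated. The coefficient of a mode with eigenvalue $\omega>0$ has variance
$$\frac{16d^2}{W\omega^2}\,\frac NM\Big(1-\frac\omega{4d}\Big).\tag{20}$$

For $d=4$ we have $V^{-1}\sum\omega^{-2}=(\log\ell)/(8\pi^2)+O(1)$, so $\mathbb Eh_y^2\to32b/\pi^2$. Also $V^{-2}\sum\omega^{-4}=O(1)$, so the average of $\operatorname{Cov}(h_y,h_{y'})^2$ over all pairs of sites is $O(W^{-2})$.

The independent summands of $h$ are uniformly small. Hence, for fixed $p,p'$,
$$\log\mathbb Ee^{ph_y+p'h_{y'}}=\tfrac12\operatorname{Var}(ph_y+p'h_{y'})+o(1),$$
uniformly in the sites. It follows that each of $\overline{e^{\pm h}}$ has mean tending to $e^{16b/\pi^2}$ and variance tending to zero. This proves part (ii).

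For $d\le3$ and $b>0$, we have $\ell\to\infty$. Regard $h$ as a step function on the unit torus. By (20) and the central limit theorem, any finite set of its Fourier coefficients converges in law to those of $H$. The remaining modes are controlled by the convergent series $\sum_{p\in\mathbb Z^d\setminus\{0\}}|p|^{-4}$. Thus $h$ converges in law to $H$ in $L^2$. Truncating the exponentials and using (7) gives part (iii).

When $b>0$, the limit of $\Theta$ exceeds one almost surely. By Theorem 1, $M\lambda_1$ then converges in law to $\zeta_1$ divided by an independent variable greater than one. This law differs from that of $\zeta_1$. Passing to subsequences along which $g/W$ converges proves the last assertion. ∎

## VI. Conclusions

In this lattice ensemble the averaged characteristic polynomial carries no information about the geometry. Under (H), it nevertheless identifies the correct statistics of the smallest eigenvalues up to a common factor. It gives their scale as well if and only if $g/W\to0$.

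The dimension four has a simple origin. The columns act as independent charges, and the logarithm of the intensity of a low mode follows their electrostatic potential. That potential has bounded variance in infinite volume only for $d>4$.

Theorem 3 depends on complex Gaussian entries and on the independent placement of the columns. Our results do not cover real entries, or the ensemble with exactly the same number of columns on every edge. They also leave open the range $W\ll\ell^{4-d}$ for $d\le3$.

## Appendix

We prove (6). Let $k_t(x,y)=e^{t\Delta_c}(x,y)-1/V$.

For $f$ of mean zero, split its Fourier expansion at momentum $\rho$. There are at most $CV\rho^d$ nonzero modes below $\rho$, so
$$\|f\|_2^2\le C\rho^d\|f\|_1^2+C\rho^{-2}\|\nabla f\|_2^2.$$
Optimizing over $\rho$ gives Nash's inequality,
$$\|f\|_2^{2+4/d}\le C\|\nabla f\|_2^2\,\|f\|_1^{4/d}.$$
For $f=k_t(x,\cdot)$ we have $\|f\|_1\le2$ and $\partial_t\|f\|_2^2\le-\|\nabla f\|_2^2$. Hence $\|f\|_2^2\le C(1+t)^{-d/2}$. The semigroup property and the spectral gap, which is at least $c\ell^{-2}$, give
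$$|k_t(x,y)|\le C(1+t)^{-d/2}e^{-ct/\ell^2}.\tag{A1}$$

We also use the discrete Nash continuity estimate [17]. There are constants $C(d)$ and $\alpha(d)>0$ such that, for conductances in $[\frac12,1]$ on $\mathbb Z^d$, bounded $f$, and neighbors $y,y'$,
$$|e^{t\Delta_c}f(y)-e^{t\Delta_c}f(y')|\le C(1+t)^{-\alpha}\|f\|_\infty.$$
We may take $\alpha<\frac12$. Applied for time $t/2$ to the periodic extension of $k_{t/2}(x,\cdot)$, this gives
$$|k_t(x,y)-k_t(x,y')|\le C(1+t)^{-d/2-\alpha}e^{-ct/\ell^2}.\tag{A2}$$

Finally, $B_c^2=\int_0^\infty t\,k_t\,dt$. Integrating (A1) gives the first bound in (6), and integrating (A2) gives the second.
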